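\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{The Deterministic-Code $\eps$-Capacity of the State-Constrained
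Arbitrarily-Varying Channel is Uncomputable for $1/3<\eps<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\eps$-capacity is studied for the discrete memoryless arbitrarily-varying channel (AVC) with cost constraints, under average probability of error and without shared randomness. For non-symmetrizable channels and $\eps<1/3$, it is shown to equal the single-letter capacity of Csisz\'ar and Narayan. For each fixed $\eps\in(1/3,1/2)$, it is shown to be uncomputable: no algorithm that receives a finite AVC, with alphabets of arbitrary size, can approximate it to within a fixed number of bits. This holds even for deterministic, non-symmetrizable channels with one state cost constraint and no input constraint. Thus, in this range, not even the leading term of a normal approximation has a general formula that can be evaluated. The strong converse already fails for the binary adding AVC with state and input constraints $1/2<\Lambda<\Gamma\le1$, whose $\eps$-capacity is found for every $\eps<1/2$ other than $1/3$.
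\end{abstract}

\section{Introduction}

A code for a jammed link has to work whatever the jammer transmits. The arbitrarily-varying channel (AVC) \cite{BBT} models this requirement by letting an adversary, who knows the code but not the message, choose the state in every channel use. With cost constraints and no shared randomness, the capacity $C$ under average probability of error was found by Csisz\'ar and Narayan \cite{CN}. It can be positive and yet smaller than the random code capacity $C_r$, for which a strong converse holds \cite{CNa}. Kosut and Kliewer \cite{KK} studied the largest code size $M^\star(n,\eps)$ in this model at a fixed probability of error $\eps\in(0,1/2)$, seeking a normal approximation of the kind known for ordinary channels \cite{PPV}. Their bounds on $\log M^\star(n,\eps)$ have leading terms $nC$ and $nC_r$. When $C<C_r$, they therefore leave open even the coefficient of $n$, which is the $\eps$-capacity $C_\eps$.

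In this paper, we show that the nature of this problem changes at $\eps=1/3$. For non-symmetrizable channels and $\eps<1/3$, a short minimax argument gives $C_\eps=C$. Our main result is that for every fixed $\eps\in(1/3,1/2)$, no algorithm can approximate $C_\eps$ to within a fixed number of bits for all finite AVCs. Hence a memoryless point-to-point channel model with a single-letter capacity can have an uncomputable $\eps$-capacity. We also find $C_\eps$, for all $\eps<1/2$ except $1/3$, for the binary adding AVC in the parameter range left open in \cite[Example~2]{KK}. We do not treat $\eps=1/3$ or $\eps\ge1/2$. The uncomputability concerns $C_\eps$ as a function of a channel with unbounded alphabets; we do not exhibit one channel whose $\eps$-capacity is an uncomputable number.

The threshold arises because the adversary has two attacks. It can send noise, or it can impersonate the encoder by sending a second codeword \cite{Ericson,CN}. Suppose that two thirds of the codewords withstand noise but can be impersonated, while the other third are too costly to impersonate but fail under noise. Each attack then causes an error with probability $1/3$, \emph{provided} that the costly codewords can be decoded while a cheap one is being impersonated. The two parts of the codebook thus behave like the two users of an interference channel. We construct AVCs in which every good code must solve a prescribed interference problem, and interference problems whose solutions must encode permutations of the time indices. The undecidability theorem of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} for such permutations completes the reduction.

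That a mixture of subcodes can defeat the strong converse under average error is classical for compound channels \cite{AW}. Capacities are known to be uncomputable for channels with memory \cite{EP} and for compound channels with infinitely many states \cite{BSP}. Recent preprints prove uncomputability for quantum capacity \cite{Quantum} and for Gaussian networks \cite{Gaussian}; the former also starts from the permutation tests of \cite{BCLV,BCV}. None of these results concerns the classical AVC of \cite{CN}. The design of a codebook to limit its disturbance to another receiver is studied in \cite{BE}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. Logarithms have base $2$, and $H(\cdot)$ is the binary entropy function. Maps defined on letters are applied to sequences letter by letter. Distances between sequences are Hamming distances, and $\|\cdot\|$ is the $\ell_1$ norm. Given costs $g:\calX\to\mathbb{R}$ and $\ell:\calS\to\mathbb{R}$, let $\calP(\calX,\Gamma)$ and $\calP(\calS,\Lambda)$ be the sets of distributions with mean cost at most $\Gamma$ and $\Lambda$. For a state distribution $Q$, let $(QW)(y|x)=\sum_sQ(s)W(y|x,s)$, and let $I(P,QW)$ be the mutual information across this channel with input distribution $P$.

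\subsection{Problem Description}

A cost-constrained AVC consists of finite alphabets $\calX,\calS,\calY$, a channel $W(y|x,s)$, costs $g,\ell$, and constraints $\Gamma>\min g$ and $\Lambda>\min\ell$. It is \emph{deterministic} if $W$ takes only the values $0$ and $1$. A state sequence is \emph{feasible} if $\sum_i\ell(s_i)\le n\Lambda$. An $(M,n,\eps)$ code consists of codewords $x^n(m)$, $m\in[M]$, each with $\sum_ig(x_i(m))\le n\Gamma$, and a decoder $\psi:\calY^n\to[M]$, such that for every feasible $s^n$,
\begin{equation}
\frac1M\sum_{m=1}^M W^n\big(\{y^n:\psi(y^n)\ne m\}\,\big|\,x^n(m),s^n\big)\le\eps.
\end{equation}
Let $M^\star(n,\eps)$ be the largest such $M$, and let
\begin{equation}
C_\eps=\liminf_{n\to\infty}\frac1n\log M^\star(n,\eps).
\end{equation}

\begin{remark}
All of our converse arguments apply along subsequences of blocklengths. The results are therefore unchanged if $\liminf$ is replaced by $\limsup$.
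\end{remark}

\section{The $\eps$-Capacity}

Let $\calU$ be the set of conditional distributions $U(s|x)$ such that
\begin{equation}\label{eq:sym}
\sum_sU(s|x')W(y|x,s)=\sum_sU(s|x)W(y|x',s)\quad\text{for all }x,x',y.
\end{equation}
Put $\ell_U(P)=\sum_{x,s}P(x)U(s|x)\ell(s)$ and $\Lambda_0(P)=\min_{U\in\calU}\ell_U(P)$, with $\Lambda_0=\infty$ if $\calU$ is empty. We call the AVC \emph{non-symmetrizable} if $\Lambda_0(P)>\Lambda$ for some $P\in\calP(\calX,\Gamma)$. In this case the capacity is \cite{CN}
\begin{equation}\label{eq:C}
C=\max_{P\in\calP(\calX,\Gamma):\,\Lambda_0(P)\ge\Lambda}I(P),
\qquad\text{where }I(P)=\min_{Q\in\calP(\calS,\Lambda)}I(P,QW).
\end{equation}

The next two theorems describe the two sides of the threshold.

\begin{theorem}\label{thm:below}
For every non-symmetrizable AVC and every $\eps\in(0,1/3)$, $C_\eps=C$.
\end{theorem}

\begin{theorem}\label{thm:main}
Fix $\eps\in(1/3,1/2)$ and $\Delta>0$. There is no algorithm that, given a deterministic non-symmetrizable AVC with integer state costs, an integer state constraint and no input constraint, outputs a rational number within $\Delta$ of $C_\eps$.
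\end{theorem}

In particular, no general formula for $C_\eps$ in this range can be evaluated numerically, as \eqref{eq:C} can. Nor can the convergence to $C_\eps$ be bounded effectively.

\begin{corollary}\label{cor:finite}
Fix a rational $\eps\in(1/3,1/2)$. There is no algorithm that, given an AVC as in Thm.~\ref{thm:main}, outputs a blocklength $n$ with $|\frac1n\log M^\star(n,\eps)-C_\eps|\le1$. In particular, there is no general bound $|\log M^\star(n,\eps)-nC_\eps|\le c\sqrt n$ with $c$ computable from the channel.
\end{corollary}

The threshold is visible in a standard example. The \emph{binary adding AVC} has $\calX=\calS=\{0,1\}$, output $y=x+s\in\{0,1,2\}$, and costs $g(x)=x$ and $\ell(s)=s$.

\begin{theorem}\label{thm:adder}
For the binary adding AVC with $1/2<\Lambda<\Gamma\le1$, we have $C\le H(\Lambda)/2$ and
\begin{equation}
C_\eps=\begin{cases}C,&0<\eps<1/3,\\ \min\{1/2,H(\Lambda)\},&1/3<\eps<1/2.\end{cases}
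\end{equation}
In particular, $C_\eps>C$ for $\eps>1/3$.
\end{theorem}

Thm.~\ref{thm:adder} is proved in Sec.~\ref{sec:adder}. The proof of Thm.~\ref{thm:main} rests on two lemmas about the following intermediate problem. A \emph{one-sided interference channel} consists of nonempty finite sets $\calZ,\calB,\calV$, an integer $r\ge1$, and maps
\[
f_1:\calZ\to\{0,1\}^r,\qquad f_2:\calB\times\calZ\to\calV,
\]
with $f_1$ onto. Both users transmit at rate exactly $r$. The first has a codebook $\calC\subseteq\calZ^n$ that $f_1$ maps bijectively onto $(\{0,1\}^r)^n$. The second has an encoder $b^n:[2^{nr}]\to\calB^n$, and its decoder observes $f_2(b^n(m),Z^n)$, where $m$ and $Z^n\in\calC$ are independent and uniform. Let $p_n$ be the largest probability that $m$ is decoded correctly, over all $\calC$, encoders and decoders. Note that $p_n\ge2^{-nr}$ and $p_{n+n'}\ge p_np_{n'}$.

\begin{lemma}\label{lem:embed}
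From a one-sided interference channel, an odd integer $T\ge3$ and an integer $J\ge2$, one can compute an AVC as in Thm.~\ref{thm:main} with the following properties.
\begin{itemize}
\item[(a)] If $\gamma>0$ and $p_n\le2^{-\gamma n}$ for all $n$, then $C_\eps\le r-\gamma/2+2\log(2T+2)$ for $\eps<\frac12-\frac1{2J}$.
\item[(b)] If $p_n=1$ for some $n$, then $C_\eps\ge r-2$ for $\eps\ge\frac13+\frac2{3T}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:hard}
From a Turing machine and an integer $L\ge2$, one can compute a one-sided interference channel with the following properties.
\begin{itemize}
\item[(a)] If the machine does not halt, then for some $L$ and some $\gamma>0$, $p_n\le2^{-\gamma n}$ for all $n$.
\item[(b)] If the machine halts, then for every $L$, $p_n=1$ for some $n$.
\end{itemize}
\end{lemma}

These lemmas are proved in Secs.~\ref{sec:embed} and \ref{sec:hard}.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:below}]
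Achievability follows from \cite{CN}. For the converse, fix $R>C$. The set $\calP_1=\{P\in\calP(\calX,\Gamma):I(P)\ge R\}$ is compact and convex, and $\Lambda_0<\Lambda$ on it. If $\calP_1$ is nonempty, the minimax theorem gives a single $U\in\calU$ and a $\delta>0$ such that $\ell_U\le\Lambda-2\delta$ on $\calP_1$. In this case let
\[
\calP_2=\{P\in\calP(\calX,\Gamma):\ell_U(P)\ge\Lambda-\delta\},
\]
and otherwise let $\calP_2=\calP(\calX,\Gamma)$. The set $\calP_2$ is nonempty, compact and convex, and $I(P)<R$ on it. A second use of the minimax theorem gives $Q\in\calP(\calS,\Lambda)$ and $R'<R$ with $\max_{P\in\calP_2}I(P,QW)<R'$. By continuity, we may assume that $Q$ has mean cost strictly below $\Lambda$.

Consider $(M,n,\eps)$ codes with $M\ge2^{nR}$ for infinitely many $n$. Draw the states i.i.d.\ from $Q$; they are feasible with probability $1-o(1)$. If $x^n(m)$ has type $P\in\calP_2$, then Chebyshev's inequality for the information density bounds its probability of correct decoding by
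\[
O(1/n)+2^{nR'}(PQW)^n(\psi^{-1}(m)),
\]
where $PQW$ is the output distribution and the first term is uniform in $P$. We sum over $m$ and over the polynomially many types. These messages contribute $o(1)$ to the average probability of correct decoding. Hence the set $\calG$ of messages with type outside $\calP_2$ has size at least $(1-\eps-o(1))M$. In particular, $\calP_1$ is nonempty.

Now let the adversary draw $m'$ uniformly from $\calG$ and pass $x^n(m')$ through $U$. The result is feasible with probability $1-o(1)$. By \eqref{eq:sym}, the output distribution is unchanged when $m$ and $m'$ are exchanged. For distinct $m,m'\in\calG$, the two error probabilities therefore sum to at least $1$, so
\[
\eps\ge\frac{|\calG|-1}{2M}-o(1)\ge\frac{1-\eps}2-o(1).
\]
This forces $\eps\ge1/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main} and Corollary~\ref{cor:finite}]
We may take $\Delta$ to be an integer. Fix $T,J$ with $\frac13+\frac2{3T}\le\eps<\frac12-\frac1{2J}$. Given a Turing machine and integers $L\ge2$, $K\ge1$, take the channel of Lemma~\ref{lem:hard}, with rate $r_L$, and regard $K$ uses of it as one. This replaces $r_L$ by $Kr_L$ and $p_n$ by $p_{Kn}$. Apply Lemma~\ref{lem:embed} to the result. If the machine halts, then $C_\eps\ge Kr_L-2$ for all $L,K$. If it does not, then for some $L$ and $\gamma>0$,
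\[
C_\eps\le Kr_L-K\gamma/2+2\log(2T+2)\quad\text{for all }K.
\]
Suppose that the algorithm exists. Run it on all pairs $(L,K)$ in turn, and stop when an output is below $Kr_L-2-\Delta$. This search stops if and only if the machine does not halt. Running it in parallel with the machine decides the halting problem, which is impossible.

For the corollary, note that $M^\star(n,\eps)\le2|\calY|^n$ can be found by exhaustive search. An algorithm for $n$ would thus approximate $C_\eps$ to within $2$ bits.
\end{IEEEproof}

\section{Embedding an Interference Channel in an AVC}\label{sec:embed}

In this section we prove Lemma~\ref{lem:embed}. The AVC has two kinds of input letters. A \emph{heavy} letter is an element $b\in\calB$. A \emph{light} letter is a tuple
\[
x=(\tau,z,w_1,\ldots,w_J),\qquad \tau\in[T],\quad z\in\calZ,\quad w_j\in\{0,1\}^{k_j}.
\]
We call $\tau$ its \emph{tag}, and write $x|_j=(\tau,z,w_j)$. There is one special state $\circ$. Every other state is a pair $(j,x')$, consisting of a \emph{mode} $j\in[J]$ and an input letter $x'$. On input $x$, the output is as follows.
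\begin{center}
\begin{tabular}{lll}
\hline
State & Letters & Output\\
\hline
$\circ$ & $x$ light & $(\circ,\tau,f_1(z))$\\
$(j,x')$ & both light & $j$ and the unordered pair $\{x|_j,x'|_j\}$\\
$\circ$ & $x$ heavy & $\circ$\\
$(j,x')$ & one is $(\tau,z,\ldots)$, the other is $b$ & $(j,\tau,f_2(b,z))$\\
$(j,x')$ & both heavy & $j$\\
\hline
\end{tabular}
\end{center}
Outputs from different rows are distinct symbols, and we call those from the last three rows \emph{heavy}. In every mode, the output is symmetric in $x$ and $x'$. The state constraint is $\Lambda=0$, with costs
\begin{equation}
\ell(\circ)=0,\qquad
\ell(j,x')=\begin{cases}-\lambda_j,&x'\text{ light},\\ 1,&x'\text{ heavy}.\end{cases}
\end{equation}
(Adding a constant to $\ell$ and $\Lambda$ makes the costs non-negative.) Let $\calY_j$ be the set of outputs in mode $j$; among $k_1,\ldots,k_J$, it depends only on $k_j$. We define the parameters recursively by $\lambda_1=1$ and, for $j\in[J]$,
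\begin{equation}\label{eq:params}
\theta_j=\frac1{4rJ\lambda_j},\qquad k_j=\frac{r+1}{\theta_j},\qquad
\lambda_{j+1}=\lceil\log|\calY_j|\rceil.
\end{equation}
Note that $\lambda_{j+1}\ge k_j\ge\lambda_j$.

This AVC is non-symmetrizable. Indeed, a heavy input always gives a heavy output, while a light input does so only under a state of cost $1$. By \eqref{eq:sym}, every $U\in\calU$ therefore maps heavy letters to states of cost $1$. Thus $\Lambda_0(P)=1>\Lambda$ when $P$ is supported on heavy letters.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:embed}(a)]
Since $p_n\ge2^{-nr}$, we have $\gamma\le r$. Suppose that for infinitely many $n$ there is an $(M,n,\eps)$ code with $\eps<1/2$ and
\begin{equation}\label{eq:Mbig}
M\ge2^{n(r-\gamma/2)}(2T+2)^{2n}.
\end{equation}
The \emph{header} of a codeword records which letters are heavy, and the tags of the others. There are at most $(T+1)^n$ headers.

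Let $\calG$ be the set of messages that are decoded correctly under $\circ^n$ and have at most $n/2$ heavy letters. Under $\circ^n$, the codewords with more than $n/2$ heavy letters produce at most $(T+1)^n2^{nr/2}=o(M)$ different outputs. Hence, for large $n$,
\begin{equation}\label{eq:G}
|\calG|\ge(1-\eps-o(1))M\ge M/2.
\end{equation}
For $j\in[J+1]$, let $\calF_j$ be the set of messages whose number of heavy letters is at most $\lambda_j$ times their number of light letters. Then $\calG\subseteq\calF_1\subseteq\cdots\subseteq\calF_{J+1}$, so we may fix $j\in[J]$ with
\begin{equation}\label{eq:pigeon}
|\calF_{j+1}\setminus\calF_j|\le M/J.
\end{equation}
For $m'\in\calF_j$, the state sequence $s^n(m')$ with $s_i(m')=(j,x_i(m'))$ is feasible. Let $\calH=[M]\setminus\calF_{j+1}$. Each message in $\calH$ has fewer than $n/\lambda_{j+1}$ light letters.

Let $N_c$ be the number of pairs $(m,m')\in\calH\times\calG$ such that $m$ is decoded correctly under $s^n(m')$. We claim that $N_c=o(M^2)$. Divide $\calH$ into at most $1+M2^{-nr}$ groups of at most $2^{nr}$ messages. Classify the pairs by the group of $m$, the two headers, and the outputs at the positions where $x^n(m)$ is light. Given the headers, these outputs take at most $|\calY_j|^{n/\lambda_{j+1}}\le2^n$ values.

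Fix one class. To $m'$ associate the sequence $z^n$ read from its light letters, with a fixed symbol of $\calZ$ at the other positions. Messages in $\calG$ have different outputs under $\circ^n$, so those with a common header have different values of $f_1(z^n)$. These sequences can therefore be extended to a codebook $\calC$ for the first user. To $m$ associate the sequence $b^n$ read from its heavy letters, with a fixed symbol of $\calB$ elsewhere. Within the class, the AVC output is a function of $f_2(b^n,z^n)$. Thus $\psi$ yields a decoder for the second user that is correct on every counted pair in the class. There are consequently at most $2^{2nr}p_n$ such pairs. Summing over classes and using \eqref{eq:Mbig},
\begin{equation}\label{eq:Nc}
N_c\le(1+M2^{-nr})\,(T+1)^{2n}\,2^n\,2^{2nr-\gamma n}\le2^{1-n}M^2.
\end{equation}

Now let the adversary send $s^n(m')$ with $m'$ uniform on $\calF_j$. For distinct $m,m'\in\calF_j$, exchanging $m$ and $m'$ does not change the output, so at least one of the two orders causes an error. Therefore
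\begin{align}
\eps&\ge\frac{|\calF_j|-1}{2M}+\frac{|\calH|\,|\calG|-N_c}{M\,|\calF_j|}\\
&\ge\frac{|\calF_j|+|\calH|}{2M}-o(1)\label{eq:conv2}\\
&\ge\frac12-\frac1{2J}-o(1),\label{eq:conv3}
\end{align}
where \eqref{eq:conv2} follows from \eqref{eq:G} and \eqref{eq:Nc}, and \eqref{eq:conv3} follows from \eqref{eq:pigeon}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:embed}(b)]
We may assume $r>2$. Suppose $p_{n_0}=1$. By repeating this scheme and padding with fixed symbols, we obtain for every $n$ an error-free scheme with at least $2^{r(n-n_0)}$ messages for each user. A ball of radius $n/r$ in $(\{0,1\}^r)^n$ has at most $4^n$ elements. We can thus greedily select at least $2^{r(n-n_0)}4^{-n}$ codewords $z^n$ of the first user whose images under $f_1$ are at pairwise distance greater than $n/r$. Similarly, at most a fraction $2^n2^{-k_j\theta_jn}=2^{-nr}$ of $(\{0,1\}^{k_j})^n$ agrees with a given sequence in $\theta_jn$ or more positions. So there are $2^{nr}$ sequences $w_j^n$, any two of which agree in fewer than $\theta_jn$ positions.

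Take $M=2^{n(r-2)-O(1)}$ divisible by $3T$. One third of the messages are \emph{heavy}, and use codewords of the second user. The rest are \emph{light}. Each light message has its own sequences $z^n,w_1^n,\ldots,w_J^n$ from the families above, and a single tag that is repeated in all its letters. Every tag is used equally often. Fix a tournament on $[T]$ in which every tag is beaten by exactly $(T-1)/2$ others.

If all output symbols are heavy, the decoder applies the decoder of the second user, and decides arbitrarily if a value of $f_2$ is missing. Otherwise, call a light message \emph{consistent} if some state sequence maps its codeword to the output. At most two tags occur among consistent messages. The decoder selects the only such tag, or the winner of the two, and outputs a consistent message with that tag.

Fix a feasible $s^n$. Its states cannot all contain heavy letters, so a light message always leads to the second branch of the decoder. We claim that, apart from the messages of at most one tag, every transmitted light message is the only consistent message with its tag. If at most $n/r$ states differ from $\circ$, this follows from the distance property of $f_1(z^n)$. Otherwise, let $n_j$ be the number of states $(j,x')$ with $x'$ light. By feasibility, at most $\sum_j\lambda_jn_j$ states contain a heavy letter. Hence $2\sum_j\lambda_jn_j>n/r$, and so $n_j>2\theta_jn$ for some $j$. At most one tag appears in more than half of these $n_j$ states. If the transmitted tag is any other, then in more than $\theta_jn$ positions the output is a pair with exactly one member bearing that tag. These members reveal $w_j$, and determine the message. This proves the claim.

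There are now three cases.
\begin{enumerate}
\item The sequence $s^n$ contains $\circ$, a heavy letter, or two different tags. Then only the transmitted tag is consistent. By the claim, the probability of correct decoding is at least $\frac23(1-\frac1T)$.
\item All states are of the form $(j_i,x'_i)$ with $x'_i$ light and a common tag $\tau'$, but no light message $m'$ has $x_i(m')|_{j_i}=x'_i|_{j_i}$ for all $i$. Then a transmitted light message with tag other than $\tau'$ is the only consistent message, and the same bound holds.
\item The states are as in the second case, but such an $m'$ exists. Then the sequence $z^n$ sent by the adversary is a codeword of the first user, so every heavy message is decoded correctly. So is every light message whose tag beats $\tau'$. The probability of correct decoding is at least $\frac13+\frac23\cdot\frac{T-1}{2T}\ge\frac23(1-\frac1T)$.
\end{enumerate}
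In each case the probability of error is at most $\frac13+\frac2{3T}$.
\end{IEEEproof}

\section{Encoding Permutations in an Interference Channel}\label{sec:hard}

In this section we prove Lemma~\ref{lem:hard}, using two known results. A \emph{permutation test} consists of a finite set $\calK$ of elements of the free group on $d$ generators, and a family $\calA$ of subsets of $\calK$. We index the generators by $a\in[d]$. Permutations $\pi_1,\ldots,\pi_d$ of $[n]$ define a permutation $\pi_\omega$ for every group element $\omega$, with $\pi_{\omega\omega'}=\pi_\omega\circ\pi_{\omega'}$. A point $i\in[n]$ \emph{passes} if $\{\omega\in\calK:\pi_\omega(i)=i\}\in\calA$.

\begin{lemma}[{\cite[Thms.~7.3 and 7.4]{BCLV}, \cite[Thm.~1.1]{BCV}}]\label{lem:AL}
From a Turing machine one can compute a permutation test with the following properties. If the machine halts, then there are permutations of some finite set for which every point passes. If it does not halt, then the fraction of points that fail is bounded below by a positive constant, over all $n$ and all permutations of $[n]$.
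\end{lemma}

The tests in \cite{BCLV} draw one of finitely many challenges at random. The form above is obtained by requiring all challenges of positive probability at once; see also \cite[Prop.~2]{Quantum}.

\begin{lemma}[Friedgut, Kalai and Naor \cite{FKN}]\label{lem:FKN}
There is an absolute constant $c$ with the following property. Let $F$ be uniform on $\{0,1\}^k$, and let $\chi:\{0,1\}^k\to\{0,1\}$ have mean $1/2$. Suppose that the squared Fourier coefficients of $(-1)^\chi$ of degree one sum to $1-\beta$. Then $\bbP(\chi(F)\ne F_i\oplus\sigma)\le c\beta$ for some $i\in[k]$ and $\sigma\in\{0,1\}$.
\end{lemma}

\subsection{The Channel}

Take the test of Lemma~\ref{lem:AL}. We may assume that the identity $e$ is not in $\calK$ and that $\calA$ is nonempty.\footnote{The identity fixes every point and can be eliminated. If $\calA$ is then empty, use instead the test which asks that a point be fixed by a generator but not by its square; no point passes either test.} Let $\calW$ consist of $e$ and all prefixes of the reduced words in $\calK$, and let $\calW_a=\{\omega\in\calW:\omega a\in\calW\}$. A \emph{view} is a map
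\[
u:\calW\to\{0,1\}\times[2|\calK|+1],
\]
whose two components we call \emph{mark} and \emph{color}. It is \emph{legal} if $\{\omega\in\calK:u(\omega)=u(e)\}\in\calA$. Choose an integer $q\ge3$, and assign distinct integers in the open interval $(0,q/2)$ to all pairs consisting of a generator $a$ and a map $\calW_a\to\{0,1\}\times[2|\calK|+1]$. Let $\out_a(u)$ and $\inn_a(u)$ be the integers assigned to $(a,\omega\mapsto u(\omega))$ and to $(a,\omega\mapsto u(\omega a))$.

A \emph{block} is a string of $L$ bits. An \emph{array} $\xi$ consists of $2q$ blocks $\xi[0,k]$ and $\xi[1,k]$, $k\in[q]$. A threshold $t\in\{0,\ldots,q\}$ selects half of them:
\begin{equation}
\xi\langle t\rangle=\big(\xi[1,1],\ldots,\xi[1,t],\ \xi[0,t+1],\ldots,\xi[0,q]\big).
\end{equation}
A letter of the first user is a tuple of arrays $z=(\xi_a,\xi'_a)_{a\in[d]}$, and $f_1(z)=(\xi_a)_{a\in[d]}$. Thus $r=2qdL$.

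A letter of the second user is a tuple $b=(v,\alpha,u,(t_a,t'_a)_{a\in[d]})$, where $v,\alpha\in\{0,1\}^{qdL}$ and $u$ is a legal view. From $3d+1$ fixed bits of $v$ we read one mark and, for each $a$, one bit $F_a$ and one \emph{flag}. The flag is raised if two designated bits both equal $1$. The alphabet $\calB$ consists of the tuples such that:
\begin{itemize}
\item[(B1)] the mark of $u(e)$ is the mark read from $v$;
\item[(B2)] $t_a=\out_a(u)$ if flag $a$ is raised, and $t_a=qF_a$ otherwise;
\item[(B3)] $t'_a\in\{0,\,q,\,\inn_a(u)\}$.
\end{itemize}
Finally,
\begin{equation}\label{eq:f2}
f_2(b,z)=\Big(v,\ \ (\xi'_a\langle t'_a\rangle)_{a\in[d]},\ \ \alpha\oplus(\xi_a\langle t_a\rangle)_{a\in[d]}\Big).
\end{equation}
At blocklength $n$, we call a pair $(i,a)\in[n]\times[d]$ a \emph{slot}. To recover $\alpha$, the receiver must learn the selected unprimed blocks from the selected primed blocks. This is possible if the primed arrays are a permuted copy of the unprimed ones, and we will see that a permutation of the slots is essentially forced.

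\begin{IEEEproof}[Proof of Lemma~\ref{lem:hard}(b)]
Let $\pi_1,\ldots,\pi_d$ be permutations of $[n]$ for which every point passes. The graph joining $i$ to each $\pi_\omega(i)\ne i$, $\omega\in\calK$, has degree at most $2|\calK|$. Fix a proper coloring of it with $2|\calK|+1$ colors.

The message of the first user is $(\xi_{i,a})$, and it sets $\xi'_{i,a}=\xi_{\pi_a(i),a}$. The message of the second user is $(v^n,\alpha^n)$. It lets $u_i(\omega)$ be the mark and color of position $\pi_\omega(i)$. For $\omega\in\calK$, we have $u_i(\omega)=u_i(e)$ if and only if $\pi_\omega(i)=i$, so $u_i$ is legal. It defines $t_{i,a}$ by (B2) and sets $t'_{i,a}=t_{\pi_a(i),a}$. Condition (B3) holds because $u_i(\omega a)=u_{\pi_a(i)}(\omega)$. The second component of the output is now a known rearrangement of the string that is added to $\alpha^n$. Hence $p_n=1$.
\end{IEEEproof}

\subsection{Recovering the Permutations}

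\begin{IEEEproof}[Proof of Lemma~\ref{lem:hard}(a)]
Suppose that no such $L$ and $\gamma$ exist. Then for each $L$ there is an $n$ with $p_n\ge2^{-n/L}$, and by repetition we may take $n\ge L$. We will find permutations of $[n]$ for which only $o(n)$ points fail. By Lemma~\ref{lem:AL}, the machine then halts. Throughout, the test is fixed, and $o(n)$ denotes a quantity whose ratio to $n$ vanishes as $L\to\infty$.

\emph{Step 1: Fixing a codeword of the first user.}
Let $N=qdn$ and $\delta=10N/L=o(n)$. The blocks of $z^n$ are indexed by a set $\Omega\cup\Omega'$ of $2N$ unprimed and $2N$ primed indices. Threshold vectors $t,t'$, indexed by slots, select sets $S(t)\subseteq\Omega$ and $S'(t')\subseteq\Omega'$, each of size $N$. Write $E(t,t')=S(t)\cup S'(t')$. Take a scheme that achieves $p_n$, and let $Z$ be uniform on $\calC$. For $z\in\calC$ and $E\subseteq\Omega\cup\Omega'$, define
\begin{equation}
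h_z(E)=-\frac1L\log\bbP(Z_E=z_E).
\end{equation}
This function is monotone in $E$. Since $Z_\Omega$ is uniform, $h_z(E)=|E|$ for $E\subseteq\Omega$. For fixed $E,E'$, direct summation gives
\[
\bbE\,2^{Lh_Z(E)}\le2^{L|E|},\qquad
\bbE\,2^{L[h_Z(E\cup E')+h_Z(E\cap E')-h_Z(E)-h_Z(E')]}\le1.
\]
By Markov's inequality and a union bound over the $2^{4N}$ sets and $2^{8N}$ pairs of sets, all but a fraction $2^{1-2N}$ of the codewords $z$ satisfy, for all $E,E'$,
\begin{equation}\label{eq:submod}
h_z(E)\le|E|+\delta,\qquad
h_z(E\cup E')+h_z(E\cap E')\le h_z(E)+h_z(E')+\delta.
\end{equation}
Call $(z,m)$ \emph{good} if $m$ is decoded correctly when $z$ is sent, $z$ satisfies \eqref{eq:submod}, and the thresholds $t,t'$ of $b^n(m)$ satisfy
\begin{equation}\label{eq:good}
h_z(E(t,t'))\le N+\delta,\qquad h_z(S'(t'))\ge N-\delta.
\end{equation}

There are $2^{2NL}$ messages and $2^{3NL}$ outputs. Given $m$, the output produced by $z$ has probability $2^{-Lh_z(E(t,t'))}\le2^{-NL}$. Each output therefore contributes at most $2^{-3NL}$ to the probability of correct decoding. The same computation shows that the pairs violating the first inequality in \eqref{eq:good} contribute at most $2^{-L\delta}$ in total. There are at most $2^N$ vectors $t'$, and for each of them at most $2^{L(N-\delta)}$ values of the second output component violate the second inequality. These contribute at most $2^{N-L\delta}$. Hence the good pairs have probability at least
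\[
2^{-n/L}-2^{2-2N}\ge2^{-n/L-1}=:\rho.
\]

Discard the messages that are good with less than a fraction $\rho/2$ of the codewords. The remaining good pairs have probability at least $\rho/2$. The outputs with a given $v^n$ contribute at most $2^{-NL}$ to the probability of correct decoding. So the remaining messages with a given $v^n$ are at most a fraction $(2/\rho)2^{-NL}$ of all messages. It follows that for some $z$, the good pairs $(z,m)$ realize at least a fraction $\rho^2/4$ of all strings $v^n$. We fix this $z$ and write $h=h_z$.

Now draw $v^n$ uniformly. By McDiarmid's inequality, its expected distance, counted in positions, from the set of realized strings is at most $\sqrt{(n/2)\ln(4/\rho^2)}=o(n)$. Choose a good message whose string is nearest to $v^n$, and call its views and thresholds $(u,t,t')$ a \emph{sample}. From here on, marks, flags and the vector $F\in\{0,1\}^{dn}$ are those read from the uniform string $v^n$. They are independent, and each flag is raised with probability $1/4$. A sample always satisfies \eqref{eq:good} and (B3), and all of its views are legal. It satisfies (B1) and (B2) outside a set of positions of expected size $o(n)$.

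\emph{Step 2: An approximate isometry.}
By \eqref{eq:good}, $h(E(t,t'))\le h(S'(t'))+2\delta$. By \eqref{eq:submod} and monotonicity, adjoining $S(t)$ to any set containing $\Omega'$ thus increases $h$ by at most $3\delta$. For $k$ independent samples, we get
\[
h(\Omega')\ge|S(t^{(1)})\cup\cdots\cup S(t^{(k)})|-3k\delta.
\]
With probability $3/8$, a given index of $\Omega$ lies in $S(qF)$ and the flag of its slot is not raised. The union therefore has expected size at least $2N(1-(5/8)^k)-k\,o(n)$. As $k$ is arbitrary, $h(\Omega')\ge2N-o(n)$. Applying \eqref{eq:submod} to $E\subseteq\Omega'$ and $\Omega'\setminus E$ gives $h(E)\ge|E|-o(n)$ for all $E\subseteq\Omega'$.

Define the \emph{defect} $D(E)=2h(E)-|E|$. Uniformly in $E,E'\subseteq\Omega\cup\Omega'$,
\begin{align}
D(E)&\ge\big||E\cap\Omega|-|E\cap\Omega'|\big|-o(n),\label{eq:balance}\\
\max\{D(E\cup E'),\,D(E\cap E')\}&\le D(E)+D(E')+o(n),\label{eq:lattice}\\
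|D(E)-D(E')|&\le|E\triangle E'|+o(n).\label{eq:lip}
\end{align}
Here \eqref{eq:balance} holds since $h(E)\ge\max\{|E\cap\Omega|,|E\cap\Omega'|\}-o(n)$; \eqref{eq:lattice} follows from \eqref{eq:submod} and $D\ge-o(n)$; and \eqref{eq:lip} holds since adjoining $k$ indices increases $h$ by between $0$ and $k+2\delta$.

Call a random pair of threshold vectors $(t,t')$ \emph{matched} if $\bbE\,D(E(t,t'))=o(n)$. A sample is matched, by \eqref{eq:good}. By \eqref{eq:lip}, a matched pair remains matched if $o(n)$ coordinates are changed on average. Since $|S(t)\cup S(\tilde t)|=N+\|t-\tilde t\|$, and likewise for $S'$, \eqref{eq:balance} and \eqref{eq:lattice} give
\begin{equation}\label{eq:iso}
\big|\,\|t-\tilde t\|-\|t'-\tilde t'\|\,\big|\le D(E(t,t'))+D(E(\tilde t,\tilde t'))+o(n)
\end{equation}
for all threshold vectors.

\emph{Step 3: The isometry acts coordinate by coordinate.}
For $F\in\{0,1\}^{dn}$, let $\Phi(F)$ be a threshold vector minimizing $D(E(qF,\cdot))$. We claim that $(qF,\Phi(F))$ is matched when $F$ is uniform. Fix an odd $k$, and take $k$ samples whose strings $v^n$ share $F$ but are otherwise independent. The coordinatewise median of their thresholds selects the indices that lie in a majority of their sets $E(t,t')$. Majority is a union of intersections, so the median pair is matched by \eqref{eq:lattice}. By (B2) and Hoeffding's inequality, its first component differs from $qF$ in at most $dn\,\mathrm{e}^{-k/8}+k\,o(n)$ slots on average. The claim follows from \eqref{eq:lip}, as $k$ is arbitrary.

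Let $\bar F$ be the complement of $F$. Applying \eqref{eq:iso} to $F$ and $\bar F$ gives $\bbE\|\Phi(F)-\Phi(\bar F)\|=qdn-o(n)$. Hence $\{\Phi_j(F),\Phi_j(\bar F)\}=\{0,q\}$ for all but $o(n)$ slots $j$ on average. After changing the exceptional values, we have a matched pair $(qF,q\chi(F))$, where each $\chi_j$ is Boolean and $\chi_j(\bar F)=1-\chi_j(F)$.

Next, obtain $\tilde F$ by flipping each bit of $F$ independently with probability $1/4$. By \eqref{eq:iso},
\[
\sum_j\bbP\big(\chi_j(F)\ne\chi_j(\tilde F)\big)=\frac{dn}4+o(n).
\]
The Fourier expansion of $(-1)^{\chi_j}$ has only terms of odd degree, and the flips multiply a term of degree $k$ by $2^{-k}$ in expectation. If the weight at degree one is $1-\beta_j$, then
\[
\bbP\big(\chi_j(F)\ne\chi_j(\tilde F)\big)\ge\frac12-\frac{1-\beta_j}4-\frac{\beta_j}{16}=\frac14+\frac{3\beta_j}{16}.
\]
So $\sum_j\beta_j=o(n)$. By Lemma~\ref{lem:FKN}, after $o(n)$ further changes on average, we may assume that
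\begin{equation}\label{eq:dictator}
\chi_j(F)=F_{\pi(j)}\oplus\sigma_j
\end{equation}
for a fixed map $\pi$ from slots to slots, and fixed bits $\sigma_j$.

\emph{Step 4: All matched pairs follow $\pi$.}
Write $E_F=E(qF,q\chi(F))$. By \eqref{eq:dictator}, $E_{\bar F}$ is the complement of $E_F$, and
\[
E_{F^1\oplus F^2\oplus F^3}=E_{F^1}\triangle E_{F^2}\triangle E_{F^3}.
\]
Any fixed $F$ can be written as $F^1\oplus F^2\oplus F^3$ with each summand uniformly distributed. Then $E_F$ is a union of intersections of the three sets above and their complements, all of which have expected defect $o(n)$. By \eqref{eq:lattice}, $\max_FD(E_F)=o(n)$.

For any matched $(t,t')$, \eqref{eq:iso} now gives
\[
\bbE\max_F\big|\,\|t-qF\|-\|t'-q\chi(F)\|\,\big|=o(n).
\]
Since $|t_l-qF_l|=q/2+(-1)^{F_l}(t_l-q/2)$, the difference is a linear form in the signs $(-1)^{F_l}$. Its maximum is the $\ell_1$ norm of its coefficients, so
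\begin{equation}\label{eq:follow}
\bbE\sum_l\Big|\Big(t_l-\frac q2\Big)-\sum_{j:\,\pi(j)=l}(-1)^{\sigma_j}\Big(t'_j-\frac q2\Big)\Big|=o(n),
\end{equation}
where $l$ runs over slots. For the matched pair $(0,q\chi(0))$, this reads $\sum_l\big|1-|\pi^{-1}(l)|\big|=o(n)$. Thus all but $o(n)$ slots $j$ are the only preimage of $\pi(j)$. Applying \eqref{eq:follow} to a sample, we conclude that
\begin{equation}\label{eq:copy}
t'_j\in\{t_{\pi(j)},\ q-t_{\pi(j)}\}
\end{equation}
for all but $o(n)$ slots $j$ on average.

\emph{Step 5: Almost every point passes.}
Let $j=(i,a)$ and $\pi(j)=(i',a')$. Suppose that the flag of $\pi(j)$ is raised, that (B2) holds there, and that \eqref{eq:copy} holds. Then $t_{\pi(j)}=\out_{a'}(u_{i'})\in(0,q/2)$. By (B3), $t'_j\notin(q/2,q)$. Hence $t'_j=t_{\pi(j)}$, and so $\inn_a(u_i)=\out_{a'}(u_{i'})$. This forces $a=a'$.

As $\pi$ is fixed and each flag is raised with probability $1/4$, the map $\pi$ preserves the generator on all but $o(n)$ slots. We can therefore choose permutations $\pi_1,\ldots,\pi_d$ of $[n]$ with $\pi(i,a)=(\pi_a(i),a)$ for all but $o(n)$ slots. With $o(n)$ exceptions on average, whenever the flag of $(\pi_a(i),a)$ is raised,
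\begin{equation}\label{eq:views}
u_i(\omega a)=u_{\pi_a(i)}(\omega)\quad\text{for all }\omega\in\calW_a.
\end{equation}
We also count the positions where (B1) fails as exceptions.

Let $B_i$ be the set of points $\pi_\omega(i)$, where $\omega$ runs over all words no longer than the longest word in $\calK$. Consider the event that all flags in $B_i$ are raised, $i$ has mark $1$, and the other points of $B_i$ have mark $0$. Its probability is at least a positive constant $c_0$ depending only on the test. Suppose that it occurs, and that there is no exception at a point of $B_i$. We may then use \eqref{eq:views} to remove the letters of $\omega\in\calK$ one at a time from the right. (To remove $a^{-1}$ at a point $i'$, apply \eqref{eq:views} at the point $\pi_a^{-1}(i')$.) This gives $u_i(\omega)=u_{\pi_\omega(i)}(e)$. By the choice of marks, $u_i(\omega)=u_i(e)$ if and only if $\pi_\omega(i)=i$. Since $u_i$ is legal, $i$ passes.

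Thus, for each failing point $i$, the set $B_i$ contains an exception with probability at least $c_0$. Each point lies in a bounded number of the sets $B_i$, and the expected number of exceptions is $o(n)$. Hence only $o(n)$ points fail.
\end{IEEEproof}

\section{The Binary Adding AVC}\label{sec:adder}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:adder}]
Here $\Lambda_0(P)=P(1)$ \cite{CN}, so the channel is non-symmetrizable, and Thm.~\ref{thm:below} covers $\eps<1/3$. Uniform i.i.d.\ states are feasible with probability $1-o(1)$, and they create an erasure channel with erasure probability $1/2$. This gives $C\le H(\Lambda)/2$ by \eqref{eq:C}, and $C_\eps\le1/2$ by the strong converse for the erasure channel.

Suppose that $M\ge2^{nR}$ with $R>H(\Lambda)$. There are only $o(M)$ words of weight above $n\Lambda$, so under any state sequence only $o(M)$ messages with such codewords are decoded correctly. The other codewords are feasible states. If the adversary sends one of them at random, the symmetry argument above shows that the probability of correct decoding is at most $1/2+o(1)$. Hence $C_\eps\le H(\Lambda)$ for $\eps<1/2$.

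For achievability, fix $p\in(\Lambda,\Gamma)$, a rate $0<R<\min\{1/2,H(p)\}$, and a small $\eta>0$. We drop the superscript $n$ on words. Let $M_0=\lceil2^{nR}\rceil$. Independently draw $2M_0$ \emph{light} words with i.i.d.\ Bernoulli$(1/2)$ entries, and $M_0$ \emph{heavy} words with i.i.d.\ Bernoulli$(p)$ entries.

Fix a state sequence $s$. Call a word $x$ \emph{typical} if it agrees with $s$ in at least $(1/2-\eta)n$ positions. Say that $x'$ lies \emph{between} $x$ and $s$ if $x'_i\in\{x_i,s_i\}$ for all $i$. If $x+s=x'+s'$ for binary words, then both $x'$ and $s'$ lie between $x$ and $s$. A light word $x'$ \emph{obstructs} a typical word $x$ if either
\begin{itemize}
\item $x$ is light, $x'$ is farther than $\sqrt n$ from $s$, and $x'$ lies between $x$ and $s$; or
\item $x$ is heavy, $x'$ is farther than $\eta n$ from $s$, and some word within $\sqrt n$ of $x'$ lies between $x$ and $s$.
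\end{itemize}

We show that, with probability $1-o(1)$, for every $s$ only $o(M_0)$ words are obstructed by another word. The argument follows \cite{CN} and \cite[proof of Thm.~1]{KK}. Fix $s$ and the kind of $x$, and let $\mu(x')$ be the probability that $x'$ obstructs a random $x$. A word at distance $k$ from $s$ lies between $x$ and $s$ with probability $2^{-k}$ for light $x$, and at most $p^k$ for heavy $x$. So $\mu\le2^{-\sqrt n}$ for large $n$. At most $2^{(1/2+\eta)n}$ words lie between a typical $x$ and $s$. Thus, for uniform $x'$ and $\eta<1/2-R$,
\[
2M_0\,\bbE\mu(x')\le2^{n(R-1/2+\eta)+o(n)}\le2^{-\sqrt n}.
\]
By the Chernoff bound, the sum of $\mu$ over the light words is at most $n^22^{-\sqrt n}$, except with probability $\mathrm{e}^{2-n^2}$. Reveal the words one at a time, light words first. The conditional probability that a word is obstructed by an earlier one is at most this sum. By Azuma's inequality, the number of such words exceeds the sum of these conditional probabilities by at most $n\sqrt{3M_0}$, except with probability $\mathrm{e}^{-n^2/2}$. Repeating the argument with the light words in reverse order, and taking a union bound over $s$, proves the assertion.

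Hoeffding's inequality and the same union bound show that all but $o(M_0)$ light words are typical for every $s$. Likewise, all but $o(M_0)$ heavy words are typical for every $s$ with weight within $\eta n/2$ of $n/2$. Now delete the words whose weight differs from its mean by more than $n^{2/3}$, and then those within $2\eta n$ of another word of the same kind. Since $R<H(p)$, for small $\eta$ this deletes $o(M_0)$ words with probability $1-o(1)$. Fix a codebook with all of these properties. It satisfies the input constraint.

Given $y$, the decoder lists the light words $x'$ for which $y-x'$ is a feasible state sequence. If there is one, it is chosen. If there are two, the choice is made by a fixed tournament in which each word beats half of the others, up to rounding. If the list is empty, the decoder outputs a heavy word $x'$ for which $y-x'$ is a binary word within $\sqrt n$ of a light word. In all other cases it decides arbitrarily.

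If no light word is within $\sqrt n$ of $s$, then every typical unobstructed light word is decoded correctly, and the probability of error is at most $1/3+o(1)$. Otherwise there is exactly one such word $x^0$, and all other light words are farther than $\eta n$ from $s$. For a typical unobstructed light word $x$, the list is contained in $\{x,x^0\}$. So at least a fraction $1/2-o(1)$ of the light words are decoded correctly. For a typical unobstructed heavy word $x$, the list is empty, because the entries of $y-x^0$ sum to more than $n\Lambda$. Moreover, any heavy word $x'$ that the decoder can output has $y-x'$ within $\sqrt n$ of $x^0$. Then $x'$ is within $2\sqrt n$ of $x$, and so equals $x$. The probability of error is again at most $1/3+o(1)$. Letting $p$ decrease to $\Lambda$ completes the proof.
\end{IEEEproof}

\end{document}
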